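\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\title{\LARGE\bf Safe, Passive Control of Mechanical Systems\\
up to the Braking-Energy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
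We determine how large the safe set of a torque-limited mechanical
system can be if the system must be passive outside it, with a storage
function that vanishes on its boundary. We assume that the actuators
hold gravity with a margin, and that the state constraints are compact
and preserved by slowing down. The answer is a braking energy
$W_*(q)$, defined by a variational problem. We construct a locally
Lipschitz feedback that respects the torque limits and applies any
admissible nominal control wherever the kinetic energy is below $W_*$
by a prescribed, arbitrarily small margin. Its safe set is invariant
under all dissipative contact, and the system is passive outside it.
Without external forces, almost every state returns to the safe set in
finite time, and every state does if the operating region is convex.
With two or more degrees of freedom the limit is sharp: above $W_*$,
a fixed frictionless guide leads the system out of the constraints
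whatever the controller does. Without friction and with a fixed torque
set, $W_*$ has an explicit formula, which remains the limit for
passivity when actuators are weak or missing.
\end{abstract}

\section{Introduction}

A robot that shares its workspace with people must stay in an
operating region, obey speed limits, and behave predictably when it is
touched \cite{Review}. The last requirement is usually expressed as
passivity \cite{Colgate}. All three must be met with bounded torques,
and should interfere with the robot's task as little as possible.

Shaw Cortez, Verginis and Dimarogonas \cite{Source} combined safety
and passivity using the energy-based barrier function of
\cite{Singletary}. Their main result \cite[Thm.~3]{Source} provides a
safe set that is forward invariant, admits any nominal control on a
known subset, and has a passive exterior. Under a condition on the
gradient of the constraint function, it also asserts asymptotic return
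to the safe set. Torque limits are left for future work. The safe set
depends on how the constraint is written, and it can be a small part
of the permitted states.

Later work treats input constraints through sufficient conditions for
invariance \cite{TypeII,SafeDesign}. Conditions for a barrier function
filter to preserve passivity are given in \cite{Califano}, and
\cite{Sweatland,CPIC} combine passivity and safety in an optimization
problem, subject to its feasibility. Other designs bound the total or
directional kinetic energy \cite{Kinetic,Directional}, are passive
above a chosen energy level \cite{Dang}, or use learned energy
functions \cite{Leung}. Large safe sets are obtained from viability
\cite{VBOC} and have been combined with passive nominal controllers
\cite{VPP}, but these sets are computed for motion without contact. To
our knowledge, it has not been determined how large a safe set can be
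while retaining the passivity guarantee of \cite{Source}.

In this paper we answer that question. Let $W_*(q)$ be the least
kinetic energy with which the robot, starting at $q$, can be steered
into a constraint violation although it brakes as hard as it can. We
assume that the actuators hold gravity with a margin. For at least two
degrees of freedom, no state with energy above $W_*$ can be protected
against all workless contact, or can belong to a safe set with a
passive exterior (Theorem~\ref{thm:upper}). Our main result
(Theorem~\ref{thm:main}) reaches this limit to any prescribed
accuracy. Compared with \cite[Thm.~3]{Source}, it also respects torque
limits, allows nonsmooth constraints, and gives finite-time return
from almost all states with no gradient condition.
Theorem~\ref{thm:weak} finds the limit for frictionless systems with
an arbitrary compact convex torque set, including underactuated ones.

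\textit{Notation}: The Euclidean norm is $|\cdot|$, and $B(z,r)$ is
the closed ball with center $z$ and radius $r$. We write $\intr\sA$
and $\partial\sA$ for interior and boundary, and $\{h\ge0\}$ for the
set on which $h\ge0$. ``Almost every'' (a.e.) refers to Lebesgue
measure.

\section{Preliminaries}

\subsection{System Dynamics}

We study the system with state $x=(q,v)\in\R^{2n}$ given by
\begin{equation}\label{eq:sys}
\begin{split}
\dot q&=v,\\
M(q)\dot v&=-C(q,v)v-Fv-g(q)+u+\mu .
\end{split}
\end{equation}
The inertia $M$, the Coriolis matrix $C$ and the gravity torque $g$
are smooth and known, and $C$ is linear in $v$. The friction matrix
$F$ is constant, symmetric and positive semi-definite. The control is
$u$. The external force $\mu$ is a measurable, locally bounded
function of time, and our controllers do not use it. We need two
standard properties.

\begin{property}
$M(q)=M(q)^T\ge m_1I$ for all $q$, with $m_1>0$.
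\end{property}
\begin{property}
$\dot M-2C$ is skew-symmetric.
\end{property}

Put $\|v\|_q=(v^TM(q)v)^{1/2}$. The kinetic energy
$K(q,v)=\frac12\|v\|_q^2$ satisfies
\begin{equation}\label{eq:power}
\dot K=v^T(u-g-Fv+\mu).
\end{equation}
We call the contact \emph{dissipative} if $v^T\mu\le0$ for a.e.\ $t$.
Examples are external friction and the reaction of a fixed surface.
No a priori bound is placed on the size of such forces.

\subsection{Problem Formulation}

The permitted states form a set $\sX\subset\R^{2n}$.

\begin{assumption}\label{as:X}
$\sX$ is compact, and $(q,v)\in\sX$ implies $(q,\theta v)\in\sX$ for
all $\theta\in[0,1]$. The operating region
$\Omega=\{q:(q,0)\in\intr\sX\}$ is nonempty.
\end{assumption}

The least energy of a forbidden state at $q$ is the bounded function
\[
\kappa(q)=\inf\{K(q,v):(q,v)\notin\sX\}.
\]
The setting of \cite{Source} is $\sX=\sQ\times\sV$, with $\sQ$ compact
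and $\sV=\{|v|^2\le\bar v\}$. There $\Omega=\intr\sQ$, and $\kappa$
equals $\frac12\bar v\lambda_{\min}(M(q))$ on $\sQ$ and zero
elsewhere. Joint-wise and task-space speed limits can be added.

The available torques form a set $\sU(q)\subset\R^n$.

\begin{assumption}\label{as:U}
Each $\sU(q)$ is compact and convex, and there are $R\ge\rho>0$ with
\[
B(g(q),\rho)\subset\sU(q)\subset B(g(q),R)\quad\text{for all }q.
\]
The Euclidean projection $\Pi_q(z)$ of $z$ onto $\sU(q)$ is locally
Lipschitz in $(q,z)$.
\end{assumption}

For example, $\sU$ may be a fixed box that contains every gravity
torque with a uniform margin. Then $\Pi_q$ is ordinary saturation. A
feedback $u(q,v,t)$ is \emph{admissible} if it is locally Lipschitz
and takes values in $\sU(q)$.

\begin{definition}\label{def:passive}
A closed-loop system is \emph{passive outside} a closed set $\sC$ if
there is a function $S\ge0$ on $\R^{2n}\setminus\intr\sC$, vanishing
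on $\partial\sC$, such that
\begin{equation}\label{eq:passive}
S(x(t_2))\le S(x(t_1))+\int_{t_1}^{t_2}v^T\mu\,dt
\end{equation}
for every $\mu$ and every solution that avoids $\intr\sC$ on
$[t_1,t_2]$.
\end{definition}

This is the form of passivity established in the proof of
\cite[Cor.~1]{Source}. The boundary condition means that, after
leaving $\sC$, the robot never gives back more energy than it has
received.

\begin{problem}\label{prob}
Given an admissible nominal control $u_{nom}$, find an admissible
feedback and a closed set $\sC\subset\sX$, as large as possible, such
that:
\begin{enumerate}
\item $u=u_{nom}$ on a known subset of $\sC$, also as large as
possible;
\item $\sC$ is forward invariant under dissipative contact;
\item the system is passive outside $\sC$;
\item the state returns to $\sC$ when $\mu\equiv0$.
\end{enumerate}
\end{problem}

\section{Proposed Solution}

\subsection{Background}

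For $\sQ=\{c_0\ge0\}$, the design of \cite{Source} uses the barrier
$h=k_hc_0-K$ of \cite{Singletary}, the set $\sC=\{h\ge0\}$, and
\begin{equation}\label{eq:blend}
u=(1-\phi_\varepsilon(h))\,u_s+\phi_\varepsilon(h)\,u_{nom},
\end{equation}
with $u_s=g+k_h\nabla c_0$. Here $\phi_\varepsilon:\R\to[0,1]$ is
locally Lipschitz, equals $0$ on $(-\infty,0]$, and equals $1$ on
$[\varepsilon,\infty)$.

The single gain $k_h$ sets both the speed limit and the braking force,
so spare torque goes unused. In addition, the return statement assumes
$\nabla c_0(q)\ne0$ on $\sD\setminus\sC$, for an open set
$\sD\supset\sC$. Read literally, this cannot hold: at a maximizer of
$c_0$ the gradient vanishes, and $\sD$ contains states at that
configuration that are slightly too fast to lie in $\sC$. The argument
needs the condition only for $q\notin\sQ$. Even this weaker condition
fails somewhere in every bounded hole of $\sQ$.

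We keep the blending rule \eqref{eq:blend} and replace $h$ and $u_s$.

\subsection{The Braking Energy}

Assumptions~\ref{as:X} and~\ref{as:U} are in force until
Section~\ref{sec:weak}. For $\xi\in\R^n$ and $w\ge0$, define
\begin{align*}
\beta(q,\xi)&=\max_{u\in\sU(q)}(g(q)-u)^T\xi,\\
\ell(q,\xi,w)&=\beta(q,\xi)+\sqrt{2w}\,\frac{\xi^TF\xi}{\|\xi\|_q},
\end{align*}
with $\ell(q,0,w)=0$. By \eqref{eq:power}, $\ell$ is the largest rate
at which a robot with kinetic energy $w$ can shed energy, without help
from $\mu$, along a path with tangent $\xi$. With
$f=\|F\|/\sqrt{m_1}$,
\begin{equation}\label{eq:ell}
\rho|\xi|\le\beta(q,\xi)\le\ell(q,\xi,w)\le(R+f\sqrt{2w})|\xi|.
\end{equation}
The function $\ell$ is nondecreasing in $w$ and positively homogeneous
of degree one in $\xi$. For $u\in\sU(q)$ we have
$\dist(u,\sU(q'))=|\Pi_q(u)-\Pi_{q'}(u)|$, so $\sU$ is locally
Lipschitz in the Hausdorff metric. Hence $\ell$ is continuous, and
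\begin{multline}\label{eq:lip}
|\ell(q,\xi,w)-\ell(q',\xi',w')|\\
\le L|\xi-\xi'|+L|\xi|\,(|q-q'|+|w-w'|)
\end{multline}
when $q,q'$ range over a compact set and $w,w'$ over a compact subset
of $(0,\infty)$.

For a Lipschitz path $\gamma:[0,1]\to\R^n$ and $e>0$, solve
\begin{equation}\label{eq:ode}
w'(s)=-\ell(\gamma(s),\gamma'(s),w(s)),\qquad w(1)=e,
\end{equation}
and put $E(\gamma,e)=w(0)$. By \eqref{eq:ell} and \eqref{eq:lip}, the
solution exists, is unique, and satisfies $w\ge e$. Uniqueness makes
$E$ increasing in $e$. By Gronwall's inequality, $E$ is continuous in
$(\gamma',e)\in L^1\times(0,\infty)$ for fixed $\gamma(0)$. By
homogeneity, any other parameter interval may be used.

\begin{definition}
The \emph{braking energy} is
\[
W_*(q)=\inf E\big(\gamma,K(\gamma(1),v_1)\big),
\]
where the infimum is over Lipschitz paths with $\gamma(0)=q$ and
vectors $v_1\ne0$ with $(\gamma(1),v_1)\notin\sX$. We write
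$\sC_*=\{K<W_*\}$.
\end{definition}

Integrating maximal braking backward along a given path is classical
in time-optimal path following \cite{Bobrow}. Minimizing over the path
gives a variational problem of Herglotz type \cite{Herglotz}. We prove
the properties we need directly.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item $0\le W_*\le\kappa$, and hence $\sC_*\subset\sX$.
\item $W_*$ is Lipschitz, and $\{W_*>0\}=\Omega$.
\item Along every $C^1$ curve $q(t)$, for a.e.\ $t$,
\begin{equation}\label{eq:HJ}
-\tfrac{d}{dt}W_*(q)\le\ell(q,\dot q,W_*(q)).
\end{equation}
\item If $F=0$, $g=\nabla P$ and $\sU$ is independent of $q$, then
$W_*$ equals
\begin{equation}\label{eq:W0}
W_0(q)=\inf_{y\in\R^n}\{\kappa(y)+P(y)-P(q)+\sigma(q-y)\},
\end{equation}
where $\sigma(\xi)=\max_{u\in\sU}u^T\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Use constant paths. The restriction $v_1\neq0$ does not change the
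infimum, because the complement of $\sX$ is open.

2) Concatenation of paths and monotonicity of $E$ give
\begin{equation}\label{eq:DP}
W_*(\gamma(0))\le E(\gamma,e)\quad\text{whenever }e>W_*(\gamma(1)).
\end{equation}
Apply this to the segment from $q$ to $q'$, with $|q-q'|\le1$ and
$e\le\sup\kappa+1$. By \eqref{eq:ell}, $w$ has a bound independent of
$q,q',e$, so $E(\gamma,e)\le e+L'|q-q'|$ for a constant $L'$. Letting
$e\downarrow W_*(q')$ shows that $W_*$ is Lipschitz.

Thus $\sC_*$ is an open subset of $\sX$, and $W_*(q)>0$ implies
$q\in\Omega$. Conversely, suppose $B(q,r)\times B(0,r)\subset\sX$. In
the definition of $W_*(q)$, a path ending in $B(q,r)$ has
$E\ge m_1r^2/2$. Any other path has $E\ge\rho r$. So $W_*(q)>0$.

3) Apply \eqref{eq:DP} to the curve on $[t,t+\theta]$, with
$e=W_*(q(t+\theta))+\theta^2$. On this interval
$w=W_*(q(t))+O(\theta)$. Continuity of $\ell$ gives
\[
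W_*(q(t))-W_*(q(t+\theta))\le\theta\,\ell(q,\dot q,W_*(q))+o(\theta),
\]
with $\ell$ evaluated at time $t$. This is \eqref{eq:HJ} wherever the
derivative exists.

4) Here
$E(\gamma,e)=e+P(\gamma(1))-P(q)+\int_0^1\sigma(-\gamma')\,ds$. By
Jensen's inequality the integral is at least $\sigma(q-\gamma(1))$,
with equality for a segment.
\end{proof}

Formula \eqref{eq:W0} is an infimal convolution. For torque limits
$|u_i|\le\tau_i$ it uses $\sigma(\xi)=\sum_i\tau_i|\xi_i|$.

\subsection{The Limit of Safety and Passivity}

A \emph{guide} is a smooth curve $\gamma:[0,1]\to\R^n$ whose
derivative never vanishes. A \emph{motion on the guide} is a solution
of \eqref{eq:sys} with
\[
q(t)=\gamma(s(t)),\quad s(0)=0,\quad\dot s(0)=1,\quad
\gamma'(s)^T\mu=0 .
\]
It describes a robot on a fixed frictionless rail in configuration
space. In particular $v^T\mu=0$. Multiplying the second equation of
\eqref{eq:sys} by $\gamma'(s)^T$ gives a scalar second-order equation
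for $s$ with positive leading coefficient. So the motion exists for
every admissible feedback, and \eqref{eq:sys} then determines $\mu$.

\begin{thm}\label{thm:upper}
Let $n\ge2$ and let Assumptions~\ref{as:X} and~\ref{as:U} hold.
\begin{enumerate}
\item If $K(q_0,v_0)>W_*(q_0)$, there are a time $T$ and a guide with
$\gamma(0)=q_0$ and $\gamma'(0)=v_0$ such that every motion on it,
with any measurable $u(t)\in\sU(q(t))$, reaches a state outside $\sX$
by time $T$.
\item If an admissible feedback makes the system passive outside a
closed set $\sC\subset\sX$, then $\sC\subset\{K\le W_*\}$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Since $W_*\ge0$, we have $v_0\ne0$. Choose a path $\gamma$ from
$q_0$ and $v_1\neq0$ with
\begin{equation}\label{eq:open}
\begin{gathered}
(\gamma(1),v_1)\notin\sX,\\
E\big(\gamma,K(\gamma(1),v_1)\big)<K(q_0,v_0).
\end{gathered}
\end{equation}
Approximate $\gamma'$ in $L^1$ by a step function with nonzero values,
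whose first value is $v_0$ and whose last value is $v_1$. Since
$\R^n\setminus\{0\}$ is connected, consecutive values can be joined
smoothly, over arbitrarily short intervals, without passing through
zero. Integrate the result from $q_0$. Both conditions in
\eqref{eq:open} survive a small $L^1$ change of $\gamma'$. We may
therefore assume that $\gamma$ is a guide with $\gamma'(0)=v_0$ and
$\gamma'(1)=v_1$.

Let $w$ solve \eqref{eq:ode} with $e=K(\gamma(1),v_1)$, and take any
motion on the guide. While $\dot s>0$, regard $K$ as a function of
$s$. Since $\dot s=\sqrt{2K}/\|\gamma'\|_\gamma$, \eqref{eq:power}
gives $K'\ge-\ell(\gamma,\gamma',K)$. Where $K<w$, monotonicity of
$\ell$ yields $(w-K)'\le0$. As $K>w$ at $s=0$, it follows that
$K\ge w\ge e$ throughout.

Hence $\dot s$ has a positive lower bound independent of $u$, and the
motion reaches $s=1$ within a time $T$ independent of $u$. Its
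velocity there is $\theta v_1$ with $\theta\ge1$. By
Assumption~\ref{as:X}, this state is outside $\sX$.

2) Suppose that $\sC$ contains a state with $K>W_*$. Follow the guide
of part 1 to its end, reached at time $t_1$. Then apply $\mu=-v$ on an
interval $[t_1,t_2]$ so short that the state stays outside $\sX$. Let
$t_0<t_1$ be the last time at which the state is in $\sC$. Then
$x(t_0)\in\partial\sC$, and since $v(t_1)\ne0$, \eqref{eq:passive}
gives
\[
0\le S(x(t_2))\le-\int_{t_1}^{t_2}|v|^2\,dt<0,
\]
a contradiction.
\end{proof}

The guide is chosen before the controller. Part 1 therefore also
covers controllers that are dynamic, discontinuous, measure the force,
or know the guide in advance. Part 2 makes no assumption on the shape
of $\sC$ or the form of $S$.

\subsection{Control Design}

The function $W_*$ vanishes outside $\Omega$ and cannot lead the robot
back. For this we add a weak potential whose unwanted equilibria are
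all unstable, following the idea of navigation functions
\cite{Koditschek}.

\begin{definition}
Let $\sA\subset\Omega$ be compact and nonempty. A \emph{recovery
function} for $\sA$ is a smooth $c:\R^n\to\R$ such that:
\begin{enumerate}
\item $c>0$ on $\sA$ and $c<0$ outside $\Omega$;
\item $\nabla c$ is bounded, and $c(q)\to-\infty$ as $|q|\to\infty$;
\item at each point of $\sZ=\{c\le0,\ \nabla c=0\}$, the Hessian of
$c$ is nonsingular and has a positive eigenvalue.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:c}
A recovery function always exists. If $\Omega$ is convex, there is one
with $\sZ=\emptyset$.
\end{lemma}

\begin{proof}
Let $d_0=\dist(\sA,\R^n\setminus\Omega)>0$. Let $Y$ be a maximal
$r$-separated subset of $\sA$. It has $N=O(r^{-n})$ points, so we can
fix $r>0$ with $n+3+\log N<d_0^2/(4r^2)$. Put $D(q)=\dist(q,Y)$ and
\[
\psi(q)=n+2+p^Tq+\log\sum_{y\in Y}e^{-|q-y|^2/(2r^2)}.
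\]
Take $p$ so small that $|p|\le1/r$ and
$|p^Tq|\le1+D(q)^2/(4r^2)$ for all $q$. By Sard's theorem, $p$ can
also be chosen so that all critical points of $\psi$ are
nondegenerate. We have
\[
n+1-\frac{3D^2}{4r^2}\le\psi\le n+3+\log N-\frac{D^2}{4r^2}.
\]
So $\psi>0$ on $\sA$, where $D\le r$, and $\psi<0$ outside $\Omega$,
where $D\ge d_0$. Moreover, $\psi\le0$ implies $D^2>(n+1)r^2$.

Let $\pi_y(q)$ be the terms of the sum, normalized to add up to one.
Then
\begin{align*}
\nabla\psi&=p-r^{-2}\textstyle\sum_y\pi_y\,(q-y),\\
\Delta\psi&=r^{-4}\textstyle\sum_y\pi_y|q-y|^2-nr^{-2}
-|\nabla\psi-p|^2 .
\end{align*}
At a critical point with $\psi\le0$ we get
$\Delta\psi>r^{-2}-|p|^2\ge0$, so the Hessian has a positive
eigenvalue. Now set $c=\operatorname{arsinh}\psi$. This preserves
signs and critical points, and multiplies the Hessian at a critical
point by a positive number. The gradient
$\nabla\psi/\sqrt{1+\psi^2}$ is bounded, because $|\nabla\psi|$ grows
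at most linearly and $-\psi$ grows quadratically.

If $\Omega$ is convex, replace $\sA$ by its convex hull and take
$p=0$. Every critical point is then a convex combination of points of
$Y$. It lies in $\sA$, where $c>0$.
\end{proof}

Let $\bar W=\max W_*$ and fix an accuracy
$\varepsilon\in(0,\bar W/3)$. Choose the design parameters in the
following order.
\begin{enumerate}
\item Put $\lambda=1-\varepsilon/\bar W$ and $a=(1-\lambda)\rho/4$.
\item Take $\delta\in(0,\varepsilon]$ with $f\sqrt{2\delta}\le a$. The
set $\sA=\{\lambda W_*\ge\delta\}$ is a nonempty compact subset of
$\Omega$. Take a recovery function $c$ for it, with $\sZ=\emptyset$ if
$\Omega$ is convex.
\item Take $\eta>0$ such that $\eta|\nabla c|\le a$ everywhere and
$\eta c<(1-\lambda)W_*$ on the compact set $\{c\ge0\}\subset\Omega$.
\item Put $\nu=\min\{|v|:q\in\sA,\ K(q,v)\ge\eta c(q)\}>0$, and take
$k\ge2R^2/(a\nu)$.
\end{enumerate}
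The proposed control is \eqref{eq:blend} with
\begin{align}
W&=\max\{\lambda W_*-\delta,0\}+\eta c,\qquad h=W-K,\label{eq:h}\\
u_s&=\Pi_q\big(g(q)+\eta\nabla c(q)-kv\big).\label{eq:us}
\end{align}
We write $\sC=\{h\ge0\}$ and $\sC_\varepsilon=\{h\ge\varepsilon\}$.

The law \eqref{eq:us} is a saturated form of potential shaping with
damping injection \cite{Takegaki}. It does not use the gradient of
$W_*$, which need not exist. The next lemma shows that it nevertheless
dissipates the storage $-h$.

\begin{lemma}\label{lem:diss}
Let $d(v)=\min\{a|v|,k|v|^2/2\}$. Along any closed-loop solution, at
a.e.\ time at which $h\le0$,
\begin{equation}\label{eq:diss}
-\dot h\le v^T\mu-d(v).
\end{equation}
\end{lemma}

\begin{proof}
At these times $u=u_s$. Put $z=g+\eta\nabla c$. The projection $u_s$
minimizes $v^Tu+|u-z|^2/(2k)$ over $\sU(q)$. Hence
\begin{equation}\label{eq:prox}
v^Tu_s\le v^Tu'+\frac{|u'-z|^2}{2k}\quad\text{for all }u'\in\sU(q).
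\end{equation}

First let $q\notin\sA$. Then $W=\eta c$ near $q$, so
\[
-\dot h=v^T(u_s-z)-v^TFv+v^T\mu .
\]
If $v=0$ we are done. Otherwise put $b=\min\{2a,k|v|\}$ and
$u'=z-bv/|v|$. Since $|u'-g|\le3a\le\rho$, we have $u'\in\sU(q)$, and
\eqref{eq:prox} gives
\[
v^T(u_s-z)\le-b|v|+\frac{b^2}{2k}\le-\frac{b|v|}{2}=-d(v).
\]

Now let $q\in\sA$. Then $K\ge W\ge\eta c$, so $|v|\ge\nu$. Let $u'$
attain the maximum in $\beta(q,v)$. Since $|u'-z|\le2R$,
\eqref{eq:prox} and the choice of $k$ give
\begin{equation}\label{eq:brake}
v^T(u_s-g)\le-\beta(q,v)+a|v|.
\end{equation}
Also $\lambda^2W_*\le\lambda W_*\le K+\delta$, and therefore
$\lambda\sqrt{2W_*}\le\|v\|_q+\sqrt{2\delta}$. For a.e.\ $t$, the time
derivative of the maximum in \eqref{eq:h} is either $0$ or
$\lambda\dot W_*$. Using \eqref{eq:HJ}, $\ell\ge0$ and
$f\sqrt{2\delta}\le a$, we obtain
\begin{align*}
-\dot W&\le\lambda\,\ell(q,v,W_*)+a|v|\\
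&\le\lambda\beta(q,v)+v^TFv+2a|v|.
\end{align*}
Combining this with \eqref{eq:power} and \eqref{eq:brake} yields
\[
-\dot h\le v^T\mu-(1-\lambda)\beta(q,v)+3a|v|.
\]
Finally, $(1-\lambda)\beta(q,v)\ge4a|v|$ by \eqref{eq:ell}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:X} and~\ref{as:U} hold, let $u_{nom}$ be
admissible, and let $\varepsilon\in(0,\bar W/3)$. The control
\eqref{eq:blend}, \eqref{eq:h}, \eqref{eq:us} is admissible, its
solutions exist for all $t\ge0$, and:
\begin{enumerate}
\item $u=u_{nom}$ on $\sC_\varepsilon$, and
\[
\{K\le W_*-3\varepsilon\}\subset\sC_\varepsilon\subset\sC
\subset\sC_*\subset\sX ;
\]
\item $\sC$ is forward invariant under every dissipative contact;
\item the system is passive outside $\sC$, with storage $-h$ and the
strict dissipation \eqref{eq:diss};
\item if $\mu\equiv0$, the solution from a.e.\ initial state in
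$\R^{2n}$ enters $\sC$ in finite time. This holds for every initial
state if $\sZ=\emptyset$, in particular if $\Omega$ is convex.
\end{enumerate}
\end{thm}

\begin{proof}
The control is locally Lipschitz and is a convex combination of two
points of $\sU(q)$. By \eqref{eq:power},
$\dot K\le(R+|\mu|)\sqrt{2K/m_1}$, which excludes finite escape.

1) If $K\le W_*-3\varepsilon$, then
$\lambda W_*-\delta\ge W_*-2\varepsilon\ge K+\varepsilon$. So
$q\in\sA$, $c(q)>0$ and $h\ge\varepsilon$. Next, $c(q)<0$ implies
$q\notin\sA$ and $W(q)<0$. Hence $c\ge0$ on $\sC$, and there
$K\le W\le\lambda W_*+\eta c<W_*$.

2) Suppose $x(0)\in\sC$ and $h(x(t_2))<0$. Let $t_1<t_2$ be the last
time with $h=0$. Integrating \eqref{eq:diss} over $[t_1,t_2]$ with
$v^T\mu\le0$ gives $h(x(t_2))\ge0$, a contradiction.

3) By continuity, $h\le0$ outside $\intr\sC$ and $h=0$ on
$\partial\sC$. Now integrate \eqref{eq:diss}.

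4) Consider a solution that never enters $\sC$. It solves the
autonomous system $\Sigma$ obtained from \eqref{eq:sys} by setting
$u=u_s$ and $\mu=0$ everywhere. Along it the function
\[
-h\ge\tfrac12m_1|v|^2-\bar W-\eta c(q)
\]
is positive and nonincreasing. So the solution is bounded and
$\int_0^\infty d(v)\,dt<\infty$. Since $\dot v$ is bounded, Barbalat's
lemma gives $v\to0$.

The limit set of the solution is nonempty, connected and invariant for
$\Sigma$. It consists of points $(q,0)$ with $W(q)\le0$, and hence
$c(q)\le0$. Invariance forces $\dot v=0$ at these points. As
$u_s(q,0)=g+\eta\nabla c$, they satisfy $q\in\sZ$. If $\sZ=\emptyset$,
no such solution exists. In general $\sZ$ is discrete, so the solution
converges to a single point $(q_*,0)$ with $q_*\in\sZ$.

Near $(q_*,0)$ the projection is inactive. Thus $\Sigma$ is smooth
there, with linearization
\[
M(q_*)\ddot y+(F+kI)\dot y+Hy=0,\qquad H=-\eta\nabla^2c(q_*).
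\]
Let $G(s)=s^2M(q_*)+s(F+kI)+H$. The matrix $G(0)$ is nonsingular. For
real $\omega\neq0$ and $\zeta\in\mathbb{C}^n\setminus\{0\}$, the
imaginary part of $\zeta^*G(i\omega)\zeta$ is
$\omega\zeta^*(F+kI)\zeta\ne0$. So the equilibrium is hyperbolic. The
least eigenvalue of $G(s)$ is negative at $s=0$ and positive for large
real $s$. Hence $G(s)$ is singular for some $s>0$.

By the stable manifold theorem, the local stable manifold has
dimension less than $2n$, and so has measure zero. The states that
converge to $(q_*,0)$ lie in its images under the backward flow of
$\Sigma$ at integer times. These maps are locally Lipschitz where
defined, so the images have measure zero. Since $\sZ$ is countable,
the claim follows.
\end{proof}

For $n\ge2$, Theorems~\ref{thm:upper} and~\ref{thm:main} settle the
size of the sets in Problem~\ref{prob}. Every compact subset of
$\{K<W_*\}$ lies in $\sC_\varepsilon$ for small $\varepsilon$. Either
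one of requirements 2 and 3 excludes every state with $K>W_*$. Only
the null set $\{K=W_*\}$ is left undecided. In particular, whenever
the law of \cite{Source} is admissible and its safe set lies in $\sX$,
that set lies in $\{K\le W_*\}$, for any choice of $c_0$ and $k_h$.

\begin{remark}
Suppose $\Omega=\{c_0>0\}$, where $c_0$ is smooth, has bounded
gradient, tends to $-\infty$, and has no critical point in
$\{c_0\le0\}$. Then $c_0$ minus a small positive constant is a
recovery function with $\sZ=\emptyset$, and every state returns even
if $\Omega$ is not convex.
\end{remark}

\begin{remark}
The design may use a lower bound for $F$, such as zero. Additional
friction only improves \eqref{eq:diss}, and the proof of
Theorem~\ref{thm:main} is unchanged. Accuracy has a cost: as
$\varepsilon\to0$ our choices give $\eta|\nabla c|\to0$ and
$k\to\infty$, so the robot is heavily damped outside $\sC$ and may
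return slowly.
\end{remark}

\subsection{Weak or Missing Actuators}\label{sec:weak}

We now drop Assumption~\ref{as:U}. The torque set may fail to contain
$g(q)$, or may lie in a proper subspace, as for a robot with elastic
joints. Formula \eqref{eq:W0} still gives the limit for passivity when
$F=0$. We make no claim about return in this case.

\begin{thm}\label{thm:weak}
Let Assumption~\ref{as:X} hold, let $g=\nabla P$, and let $\sU$ be any
fixed nonempty compact convex set. Define $W_0$ by \eqref{eq:W0}.
\begin{enumerate}
\item If $W_0\not\equiv-\infty$, then for each $\varepsilon>0$ there
is a smooth $W$ with $W_0-2\varepsilon<W<W_0$ and $g+\nabla W\in\sU$.
For admissible $u_{nom}$, the control \eqref{eq:blend} with $h=W-K$
and $u_s=g+\nabla W$ is admissible and equals $u_{nom}$ on
$\{K\le W_0-3\varepsilon\}$. The set $\{h\ge0\}\subset\sX$ is
invariant under dissipative contact, and the system is passive outside
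it.
\item Let $F=0$ and $n\ge2$. If an admissible feedback makes the
system passive outside a closed set $\sC\subset\sX$, then
$\sC\subset\{K\le W_0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Since $\sigma$ is subadditive, $J=W_0+P$ satisfies
$J(q)\le J(q')+\sigma(q-q')$. So $J$ is finite and Lipschitz, and
$\nabla J\in\sU$ a.e. By convexity, a mollification $\tilde J$ with
$|\tilde J-J|<\varepsilon$ has $\nabla\tilde J\in\sU$ everywhere. Put
$W=\tilde J-P-\varepsilon$. Then $W<W_0\le\kappa$, so
$\{h\ge0\}\subset\sX$. Also $K\le W_0-3\varepsilon$ implies
$h\ge\varepsilon$. Where $h\le0$, \eqref{eq:power} gives
$-\dot h=v^T\mu-v^TFv$. Invariance and passivity follow as in
Theorem~\ref{thm:main}.

2) Suppose $(q_0,v_0)\in\sC$ has energy $K_0>W_0(q_0)$. Take a nearly
optimal segment in \eqref{eq:W0} and smooth it as in the proof of
Theorem~\ref{thm:upper}. This gives a guide from $q_0$, with
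$\gamma'(0)=v_0$ if $v_0\neq0$, such that
$(\gamma(1),\gamma'(1))\notin\sX$ and
\[
w(s):=K_0-\int_0^s\beta(\gamma,\gamma')
\]
satisfies $w(1)>e_1:=K(\gamma(1),\gamma'(1))>0$.

Traverse $\gamma$ with kinetic energy $e(s)=\max\{w(s),e_1s\}$. Note
that $e(0)=K_0$ and $e(1)=w(1)$. The quantity
$\dot s^2=2e(s)/\|\gamma'\|_\gamma^2$ is Lipschitz in $s$ and at least
a positive multiple of $s$. So the traversal takes finite time and has
bounded acceleration. It is therefore the closed-loop solution from
$(q_0,v_0)$ for a bounded force $\mu$, and it ends outside $\sX$. By
\eqref{eq:power}, the work of $\mu$ from any parameter $s_0$ to the
end is at most
\[
e(1)-e(s_0)+\int_{s_0}^1\beta(\gamma,\gamma')=w(s_0)-e(s_0)\le0 .
\]
Take $s_0$ at the last visit to $\sC$, and append a short interval
with $\mu=-v$. The total work is negative, which contradicts
\eqref{eq:passive}.
\end{proof}

\section{Worked Example}

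We compare the safe sets in a case that can be computed exactly. Let
$M=mI$, $g=0$, $F=f_0I$, $\sU=B(0,\tau)$ and $\sX=\sQ\times\sV$. Put
$D_\sQ(q)=\dist(q,\R^n\setminus\sQ)$. Here $E(\gamma,e)$ depends on
$\gamma$ only through its length, and
\[
W_*(q)=\min\{m\bar v/2,\ \chi(D_\sQ(q))\},
\]
where $\chi'=\tau+f_0\sqrt{2\chi/m}$ and $\chi(0)=0$. This holds for
every compact $\sQ$ with nonempty interior, including regions with
corners and holes.

\subsection{Size of the Safe Set}

Let $\sQ=B(0,r)$. With the quadratic constraint $c_0=1-|q|^2/r^2$ and
the largest gain allowed by \cite[Lem.~1]{Source}, the safe set of
\cite{Source} is $\{|q|^2/r^2+|v|^2/\bar v\le1\}$. It fills the
fraction $\Gamma(n/2+1)^2/n!$ of $\sX$, however large $\tau$ is. For
$n=6$ this is $5\%$. If $\tau\ge m\bar v/(2r)$, the set $\sC_*$ fills
at least the fraction $(1-m\bar v/(2\tau r))^n$. This exceeds $73\%$
for $n=6$ and $\tau=10m\bar v/r$, and tends to one as $\tau\to\infty$.

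A better choice of $c_0$ reduces the gap, but cannot close it when
$f_0>0$. The law $u_s=k_h\nabla c_0$ respects the torque limit only if
$|k_h\nabla c_0|\le\tau$ on $\sQ$. This forces
$k_hc_0\le\tau D_\sQ$, whereas $\chi(s)>\tau s$ for all $s>0$.

\subsection{Contact and Free Motion}

Let $n\ge2$ and consider a state moving parallel to a long flat wall.
Without contact, the robot can stop safely however close the wall is.
Once $K>\chi(D_\sQ(q))$, however, a frictionless guide can turn it
into the wall. Thus a viability set for free motion can be larger than
$\sC_*$. By Theorem~\ref{thm:upper}, a safe set that contains such a
state has neither invariance under all dissipative contact nor a
passive exterior in the sense of Definition~\ref{def:passive}.

\section{Conclusion}

For systems with at least two degrees of freedom whose actuators hold
gravity with a margin, the braking energy is the exact limit both for
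safety under dissipative contact and for passivity outside the safe
set. A saturated feedback reaches this limit to any accuracy and,
without external forces, returns almost every state in finite time.
The upper bound allows contact forces of any size on all joints, and
its passivity part uses a storage that vanishes on the boundary of the
safe set. Finding the limit under bounded contact forces or model
uncertainty, and testing the controller on hardware, remain open.

\end{document}
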